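\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Tight evaluation bounds for solving the master equation\\ of ReLU-type neural networks with i.i.d.\ weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free Probability Theory reduces the Jacobian spectrum of a wide fully connected network to a scalar master equation. For i.i.d.\ weights and ReLU, Hard Tanh or Hard Sine activations, it reads $P(m)=zm$ with $P$ a real-rooted polynomial. Chhaibi, Daouda and Kahn solve it by a homotopy called Newton lilypads. We determine how far this can be improved when $P$ is accessed through exact evaluations of its values and derivatives.
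For spectra in $[0,1]$ and depth at most $L$, the number of evaluations needed to compute the Cauchy-Stieltjes transform at $z=x+iy$, $x\in[0,1]$, with error $y\le 1/16$ is of order
$$\min\Big\{L,\ \sqrt{\log(2/|z|)}+\log\log(1/y)\Big\}.$$
The upper bound is deterministic, and the lower bound holds for randomized algorithms. In comparison, the homotopy needs $\Omega(\log(1/y))$ Newton steps at a Marchenko-Pastur edge. The square root is the cost of finding the correct branch, and it disappears if the narrowest effective width is supplied. The main tool is a monotone iteration which divides the value of any real-rooted polynomial by $e^{q^2/1000}$ in $q$ steps, whatever the degree.
\end{abstract}

\section{Introduction}

Predicting the Jacobian spectrum of a network before training is attractive because it costs so little. Pennington et al.\ \cite{PSG} showed that Free Probability Theory (FPT) reduces the prediction to one scalar equation. Chhaibi, Daouda and Kahn \cite{CDK} extended this equation to varying widths and solved it by chaining basins of attraction of Newton's method. They report timings, but no bound on the number of steps. Our goal is to find the least number of evaluations with which any method can solve their explicit equation.

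\medskip
\textbf{Framework:} Take a fully connected network of depth $L\ge1$, with i.i.d.\ weights and with ReLU, Hard Tanh or Hard Sine activations. The widths tend to infinity with $N_0/N_\ell\to\Lambda_\ell>0$. Let $\nu$ be the limiting law of the squared singular values of the input-output Jacobian, and set
$$G(z)=\int\frac{\nu(dt)}{z-t},\qquad M(z)=zG(z)-1=\int\frac{t\,\nu(dt)}{z-t}.$$
The density of $\nu$ at $x$, smoothed at resolution $y$, is $-\frac1\pi\Im G(x+iy)$. By \cite[Section 3]{CDK}, $m=M(z)$ solves
$$z=\frac{m+1}{m}\prod_{\ell=1}^L\sigma_\ell^2(c_\ell+\Lambda_\ell m),$$
where the $\sigma_\ell$ are the gains and $c_\ell\in(0,1]$, with $c_\ell=\frac12$ for ReLU. We write this as
\begin{equation}\label{eq:master}
z=f(m):=\frac{P(m)}{m},\qquad P(m)=\sigma\prod_{\ell=0}^L(m+a_\ell),\qquad 0<a_0\le a_1\le\dots\le a_L .
\end{equation}
The \emph{effective widths} $a_\ell$ are the numbers $1,c_1/\Lambda_1,\dots,c_L/\Lambda_L$ in increasing order. We call $P$ a \emph{master polynomial}. Every $\sigma>0$ and every list of positive numbers containing $1$ is realized by a ReLU network.

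\medskip
\textbf{Cost.} A solver may ask for $P(m),P'(m),\dots,P^{(k-1)}(m)$ at any $m\in\C$, and this counts as $k$ evaluations. For $m\neq0$ this is the same as evaluating $f$, or the function $\varphi_z(m)=P(m)/z-m$ used in \cite{CDK}. Queries are adaptive, answers are exact, and any Borel computation between queries is free.

Throughout, $z=x+iy$ with $0\le x\le1$ and $0<y\le\frac1{16}$. Let $Q_{\rm det}(z,L)$ be the least number of evaluations which suffices to compute $G(z)$ with error at most $y$, for every master polynomial of depth at most $L$ with $\supp\nu\subset[0,1]$. Let $Q_{\rm ran}(z,L)$ be its analogue for randomized solvers which succeed with probability at least $\frac23$ on every input. The support condition only fixes the unit of length, see Lemma~\ref{lem:basic}(iii). The letters $c,C$ denote positive absolute constants.

\medskip
\textbf{Intuition.} Eq.~\eqref{eq:master} has $L+1$ solutions. For small $z$ they lie near the points $-a_\ell$, and the correct one lies near $-a_0$. Suppose that the widths cluster at $K$ geometric scales. A slightly narrower layer can be hidden at any one of these scales, and excluding it takes about $K$ evaluations. However, a scale which still has $k$ roots inside it lowers $\log|f|$ by about $k$. So $K$ scales only matter when $\log(1/|z|)\gtrsim1+2+\dots+K$. This accounts for the square root. The upper bound says that no width profile is harder than this one.

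\subsection{Contributions}
Our main result is
\begin{equation}\label{eq:main}
\begin{gathered}
c\,\mathcal Q\ \le\ 1+Q_{\rm ran}(z,L)\ \le\ 1+Q_{\rm det}(z,L)\ \le\ C\,\mathcal Q,\\
\text{where}\quad \mathcal Q:=\min\Big\{L,\ \sqrt{\log(2/|z|)}+\log\log(1/y)\Big\}.
\end{gathered}
\end{equation}
Table~\ref{tab} lists the consequences. The ingredients fall into two groups.

\begin{itemize}[leftmargin=*]
\item Theoretical: We construct ReLU networks on which every randomized solver needs $\Omega(\sqrt{\log(1/|z|)})$ evaluations as $z\to0$. This persists if the solver may apply arbitrary linear functionals to $P$ and only has to find $|G(z)|$ within a factor $10$ (Theorem~\ref{thm:sqrt}). A second argument gives the double logarithm (Theorem~\ref{thm:loglog}).

For real-rooted polynomials, Anari et al.\ \cite{AOSS} prove lower bounds on estimating the largest root from the leading coefficients, which is non-adaptive information. Deterministic limits on the order of convergence go back to Brent, Winograd and Wolfe \cite{BWW}; see \cite{WCX} for recent minimax rates. Theorem~\ref{thm:loglog} adapts their perturbation idea to randomized solvers. Our hard polynomials have lacunary coefficients in the manner of Hutchinson \cite{Hut}.

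\item Numerical: Algorithm~\ref{algo} attains both terms, with constants independent of depth and widths. Its first half is a fourth-derivative iteration with residual $e^{-q^2/1000}$ after $q$ steps (Theorem~\ref{thm:descent}). Its second half runs a homotopy on Taylor polynomials of $P$, so that nine evaluations square the angle to the positive real axis.

Newton continuation is used in \cite{CDK,CGKV}. Other solvers for free convolutions rest on series expansions, differential equations or contour integrals \cite{ON,Dob,CY,CO}. We know of no earlier bound $o(\log(1/y))$ for Eq.~\eqref{eq:master} which is uniform in $x$ and in the architecture. The closest root-finding result is by Louis and Vempala \cite{LV}. They use power sums to locate the largest root of a real-rooted polynomial of degree $n$, with roots in $[-1,1]$, within $\varepsilon$ in $O(\log n\log(1/\varepsilon))$ evaluations. Here the relevant error is the residual, and for it the degree plays no role. Our step is a moment bound of Gauss-Radau type \cite{GM} which refines Ostrowski's square root iteration \cite{Ost}. To our knowledge, its degree-free rate and the optimality of that rate are new.
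\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & Fixed $x\in(0,1]$ & Worst $x\in[0,1]$\\ \hline
Newton lilypads (Proposition~\ref{prop:lily}) & $\Omega(\log(1/y))$ at $x=1$ & $\Omega(\log(1/y))$\\
Best solver & $\Theta(\log\log(1/y))$ & $\Theta(\sqrt{\log(1/y)})$\\
Best solver, given $a_0$ & $\Theta(\log\log(1/y))$ & $\Theta(\log\log(1/y))$\\ \hline
\end{tabular}
\caption{Evaluations needed for Eq.~\eqref{eq:master} as $y\to0$, in the worst case over all depths and widths.}
\label{tab}
\end{table}

The lower bounds concern solvers which treat the equation as a black box. They do not apply to a program which reads the list of widths. For such a program, Theorem~\ref{thm:upper} gives $O(L\log\log(1/y)+\log(1/y))$ elementary operations.

\subsection{Structure of the paper}
Section~\ref{sec:fpt} collects the properties of $M$ that we need, including a regularity estimate which is uniform in the depth. Section~\ref{sec:lower} builds the hard networks and states the lower bounds. Section~\ref{sec:upper} describes the algorithm and its guarantee. The longer proofs are in Appendix~\ref{app}.

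\section{Free Probability}\label{sec:fpt}

\subsection{Definitions and notations}
The measure $\nu$ attached to Eq.~\eqref{eq:master} is a dilated free multiplicative convolution of Marchenko-Pastur laws. It has compact support in $[0,\infty)$ and differs from $\delta_0$. We write $\C_\pm$ for the open upper and lower half-planes, and $\zeta$ for a variable argument of $M$.

\begin{lemma}\label{lem:basic}
For every master polynomial:
\begin{enumerate}[label=(\roman*)]
\item On $\C\setminus[0,\infty)$, the function $M$ is holomorphic, injective and zero-free, and $f(M(\zeta))=\zeta$. On $\C_+$ we have $\Im M<0$ and $|M'(\zeta)|\le|\Im M(\zeta)|/\Im\zeta$.
\item The map $f:(-a_0,0)\to(-\infty,0)$ is a decreasing bijection with inverse $M$, and $\nu(\{0\})=1-a_0$.
\item $P'(0)\le\max\supp\nu\le\min\{P(1),\,eP'(0)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The identity $P(M(\zeta))=\zeta M(\zeta)$ extends analytically from a neighborhood of $\infty$. As $P(0)>0$, $M$ has no zero, and $f$ is a left inverse of $M$. The two inequalities follow from $\Im M(\zeta)=-\Im\zeta\int t|\zeta-t|^{-2}\nu(dt)$.

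(ii) On $(-a_0,0)$, $|f|=P/|m|$ increases from $0$ to $\infty$. As $\zeta$ runs through $(-\infty,0)$, $M(\zeta)$ is negative and starts from $0$. It never equals $-a_0$, since $f(-a_0)=0$. So $M$ is the inverse, and $\nu(\{0\})=\lim_{\zeta\uparrow0}(1+M(\zeta))=1-a_0$.

(iii) By Lagrange inversion, the $k$-th moment of $\nu$ is $\frac1k[m^{k-1}]P(m)^k$. Thus $P'(0)$ is the ratio of the second moment to the first. Since $P$ has positive coefficients, the $k$-th moment is at most $sf(s)^k$ for every $s>0$. Take $s=1$ and $s=P(0)/P'(0)$.
\end{proof}

\subsection{Regularity of the correct branch}
Set
$$\beta(m):=\sum_{\ell=1}^L\frac1{|m+a_\ell|},$$
with the narrowest layer left out. The next theorem says that, measured in the length element $\beta(m)|dm|$, the singularities of $M$ on the positive axis are never worse than square roots.

\begin{thm}\label{thm:reg}
For every master polynomial and every $\zeta\in\C_+$,
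$$\beta(M(\zeta))\,|M'(\zeta)|\le\frac{5}{\sqrt{|\zeta|\,\Im\zeta}}.$$
\end{thm}
\begin{proof}Given in Subsection~\ref{pf:reg}.\end{proof}

\section{Theoretical limits of the resolution}\label{sec:lower}

\textbf{Hard width profiles:} Fix $K\ge1$. Put $u=m+1$, $\gamma=2^{-K-2}$ and $r_j=256^{-j}$. For $\xi\in\R^K$, with the convention $\xi_0=1$, define
\begin{equation}\label{eq:hard}
P_\xi(m)=\gamma\,u\sum_{k=0}^K\xi_k\,16^{-k^2}u^{K-k},\qquad \Delta_K=\tfrac14\gamma\,r_{K+1}16^{-K^2}\ge e^{-CK^2}.
\end{equation}
Call $\xi$ \emph{plain} if it belongs to $[1,3]^K$. Call it \emph{flipped} if one coordinate lies in $[-3,-1]$ and all the others lie in $[1,3]$. Flipping a coordinate creates a layer which is slightly narrower than the input.

\begin{lemma}\label{lem:hard}
If $\xi$ is plain or flipped, $P_\xi$ is a master polynomial of depth $K$ with $P_\xi(1)\le1$, so that $\supp\nu\subset[0,1]$. Moreover $|P_\xi|\ge2\Delta_K$ for $r_{K+1}\le|u|\le r_K$. If $|z|<\Delta_K$, then:
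\begin{itemize}
\item for plain $\xi$, we have $a_0=1$ and $|zG(z)|<r_K/256$;
\item for flipped $\xi$, we have $a_0<1-r_K$ and $|zG(z)|>r_K$.
\end{itemize}
\end{lemma}
\begin{proof}Given in Subsection~\ref{pf:hard}.\end{proof}

\textbf{Hiding the flip:} An evaluation of $P_\xi$ amounts to at most two real linear measurements of $\xi$. The answers have infinite precision, so counting bits gives no lower bound. For measurements with polynomially bounded integer coefficients, a bound for detecting a negative entry, with a logarithmic loss, is in \cite[Theorem 4.8]{RWZ}. We need arbitrary real coefficients and no loss.

\begin{lemma}\label{lem:linear}
A randomized algorithm which tells plain from flipped vectors of $\R^K$, with probability at least $\frac23$ on each of them, needs $cK$ adaptive real linear measurements.
\end{lemma}
\begin{proof}Given in Subsection~\ref{pf:linear}.\end{proof}

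\begin{thm}\label{thm:sqrt}
On master polynomials of depth $K$ with $\supp\nu\subset[0,1]$, each task below requires $cK$ evaluations. This holds for randomized solvers, even if an evaluation may be any linear functional of $P$.
\begin{enumerate}[label=(\alph*)]
\item For a given $z$ with $|z|<\Delta_K$, find $|G(z)|$ within an error $1$, or within a factor $10$.
\item For a given $y<\Delta_K$, do the same for the smoothed density $-\frac1\pi\Im G(iy)$.
\item Find a real $m\ge-a_0$ with $P(m)\le\Delta_KP(0)$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:linear}, it suffices that each task tells plain from flipped vectors. For (a), use Lemma~\ref{lem:hard} and $r_K/\Delta_K\ge1000$. For (b), note also that $-\Im G(iy)\ge\nu(\{0\})/y>r_K/y$ in the flipped case. For (c), $P_\xi$ increases on $[-a_0,\infty)$ and $P_\xi(0)\le1$. So the answer satisfies $m+1<r_{K+1}$ in the plain case, and $m+1>r_K$ in the flipped case.
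\end{proof}

\textbf{Precision:} The second term of Eq.~\eqref{eq:main} is already needed for plain vectors.

\begin{thm}\label{thm:loglog}
Suppose that a randomized solver with $q$ evaluations computes $G(z)$ within $y$, with probability at least $\frac23$, for every plain $\xi\in\R^{K}$ with $K=2q+1$. Then
$$\log(1/y)\le C\,3^q\big((q+1)^2+\log(4/|z|)\big).$$
All these inputs have $a_0=1$, so knowing $a_0$ does not help.
\end{thm}
\begin{proof}Given in Subsection~\ref{pf:loglog}.\end{proof}

\begin{cor}
The lower bound in Eq.~\eqref{eq:main} holds.
\end{cor}
\begin{proof}
Let $q=Q_{\rm ran}(z,L)$. Choose an integer $K\le C(q+1)$ with $K\ge2q+1$ and $cK>q$, where $c$ is the constant of Theorem~\ref{thm:sqrt}. If $L<K$, there is nothing more to prove. Otherwise Theorem~\ref{thm:sqrt}(a) forces $|z|\ge\Delta_K$, so $\log(2/|z|)\le C(q+1)^2$. Theorem~\ref{thm:loglog} then gives $\log\log(1/y)\le C(q+1)$.
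\end{proof}

\section{Numerical resolution}\label{sec:upper}

\subsection{The cost of chaining basins}
The method of \cite{CDK} is a sequence of Newton solves for functions $\varphi_\zeta$ with $\zeta\in\C_+$. The first starts at $0$, and each later one starts where the previous one stopped. Call such a chain \emph{valid} if each solve starts at a point satisfying Kantorovich's criterion, converges towards $M(\zeta)$, and is stopped within distance $1$ of $M(\zeta)$. We count Newton steps only, so that testing the criterion is free.

\begin{prop}\label{prop:lily}
Let $f(m)=(1+m)^2/(4m)$, which corresponds to the Marchenko-Pastur law on $[0,1]$. Whatever its intermediate targets, a valid chain which ends within $\sqrt y$ of $M(1+iy)$ makes at least $c\log(1/y)-C$ Newton steps.
\end{prop}
\begin{proof}Given in Subsection~\ref{pf:lily}.\end{proof}

We follow another path. Write $z=re^{i\theta}$, so that $y/2\le\theta\le\pi/2$. We go from $-\infty$ to $-r$ along the real axis, and then from $-r$ to $z$ along a circle. The tolerance is $\kappa=10^{-3}$.

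\subsection{Along the negative axis: An accelerated descent}
Let $P$ be any non-constant polynomial with real roots $\lambda_\ell$ and positive leading coefficient. At a point $m$ to the right of the roots, five evaluations give the power sums
$$S_k=\sum_\ell(m-\lambda_\ell)^{-k}=\frac{(-1)^{k-1}}{(k-1)!}(\log P)^{(k)}(m),\qquad k\le4 .$$
A \emph{descent step} is
\begin{equation}\label{eq:step}
m\ \longleftarrow\ m-\frac{2}{b+\sqrt{b^2+4\sqrt V}},\qquad b=\frac{S_3}{S_2},\quad V=S_4-\frac{S_3^2}{S_2}.
\end{equation}
If an iterate is a root, the iteration stays there.

\begin{thm}\label{thm:descent}
Let $\lambda$ be the largest root and $m_0>\lambda$. The iterates of Eq.~\eqref{eq:step} satisfy $m_0\ge m_1\ge\dots\ge\lambda$ and
$$P(m_q)\le e^{-q^2/1000}\,P(m_0)\qquad\text{for all }q\ge0.$$
\end{thm}
\begin{proof}Given in Subsection~\ref{pf:descent}.\end{proof}

By Theorem~\ref{thm:sqrt}(c), the exponent $q^2$ is optimal among all methods which use $O(q)$ linear functionals of $P$, work in every degree, and return a point of $[\lambda,\infty)$. Newton's method only achieves $e^{-\Theta(q)}$ at a double root.

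The descent may pass the level $f=-r$ by a wide margin. A bisection on a logarithmic scale brings it back.

\begin{lemma}\label{lem:landing}
Let $P$ be a master polynomial, $R=\max\{r,4P'(0)/\kappa\}$ and $H=2+\log(R/r)$. With $O(\sqrt H)$ evaluations one can find $m\in(-a_0,0)$ such that $|f(m)+r|\le\kappa r$. If $a_0$ is given, $O(\log H)$ evaluations suffice.
\end{lemma}
\begin{proof}Given in Subsection~\ref{pf:landing}.\end{proof}

\subsection{Along the circle: Lilypads on Taylor polynomials}
For $t\in(0,\pi]$, let $\zeta_t=re^{it}$ and $\rho_t=\operatorname{dist}(\zeta_t,[0,\infty))\ge rt/\pi$. Let $B_t$ be the open disc of center $\zeta_t$ and radius $\rho_t/2$. A \emph{proxy at angle $t$} is a number $M(\zeta)$ with $|\zeta-\zeta_t|\le\kappa\rho_t$. A proxy is on the correct branch by definition. By Lemma~\ref{lem:basic}(ii), Lemma~\ref{lem:landing} provides one at angle $\pi$.

Since $M$ is injective, Newton steps can be controlled by Koebe's theorem, an idea which goes back to Smale \cite{Sma}. We need a version which tolerates an inexact equation.

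\begin{lemma}\label{lem:newton}
\begin{enumerate}[label=(\roman*)]
\item If $\operatorname{dist}(\zeta,[0,\infty))\ge\rho>0$ and $|h|\le\rho/8$, then $M(\zeta)+hM'(\zeta)=M(\zeta')$ for some $\zeta'$ with $|\zeta'-\zeta-h|\le32|h|^2/\rho$.
\item Let $\tilde f$ be holomorphic on $M(B_t)$, with $|\tilde f(M(\zeta))-\zeta|\le\kappa^2\rho_t$ on $B_t$. If $m$ is a proxy at angle $t$ and $(1-\kappa/4)t\le t'\le t$, then $m-(\tilde f(m)-\zeta_{t'})/\tilde f'(m)$ is a proxy at angle $t'$.
\end{enumerate}
\end{lemma}
\begin{proof}Given in Subsection~\ref{pf:newton}.\end{proof}

By Theorem~\ref{thm:reg}, the solution barely moves once the angle is small. One Taylor polynomial therefore serves for many steps.

\begin{lemma}\label{lem:taylor}
There is an absolute constant $t_0\in(0,\frac12)$ with the following property. Let $T$ be the Taylor polynomial of degree $8$ of $P$ at a proxy at angle $t\le t_0$, and let $\tilde f(m)=T(m)/m$. Then $|\tilde f(M(\zeta))-\zeta|\le\kappa^2\rho_s$ for all $s\in[t^2,t]$ and $\zeta\in B_s$.
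\end{lemma}
\begin{proof}Given in Subsection~\ref{pf:taylor}.\end{proof}

\begin{algorithm}[ht]
\caption{Accelerated descent, followed by lilypads on Taylor polynomials}
\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} $z=re^{i\theta}$, evaluations of $P$, (optional) $a_0$.
\STATE {\bfseries Output:} $G(z)$ within $y$.
\STATE Find a proxy $m$ at angle $\pi$ by descent and bisection (Lemma~\ref{lem:landing}).
\STATE Move $m$ to the angle $t=\max\{\theta,t_0\}$ by Lemma~\ref{lem:newton}(ii), with $\tilde f=f$.
\WHILE{$t>\theta$}
\STATE Evaluate $P,P',\dots,P^{(8)}$ at $m$, and form $\tilde f$ as in Lemma~\ref{lem:taylor}.
\STATE Move $m$ to the angle $\max\{\theta,t^2\}$ by Lemma~\ref{lem:newton}(ii). \quad \# No evaluation of $P$
\STATE $t\leftarrow\max\{\theta,t^2\}$
\ENDWHILE
\STATE Repeat $m\leftarrow m-(f(m)-z)/f'(m)$ for $\lceil\log_2\log(1/y)\rceil$ steps.
\RETURN $(1+m)/z$
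\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For every master polynomial with $\supp\nu\subset[0,1]$, of any depth, Algorithm~\ref{algo} returns $G(z)$ within $y$ after
$$O\big(\sqrt{\log(2/|z|)}+\log\log(1/y)\big)$$
evaluations. If $a_0$ is given, it uses $O(\log\log(1/y))$ evaluations. In both cases it performs $O(\log(1/y))$ other arithmetic operations and calls to elementary functions.
\end{thm}
\begin{proof}
Lemma~\ref{lem:basic}(iii) gives $P'(0)\le1$. Hence $H\le C+\log(2/|z|)\le C\log(1/y)$ in Lemma~\ref{lem:landing}. We always take the longest step that Lemma~\ref{lem:newton}(ii) allows. Reaching the angle $\max\{\theta,t_0\}$ then takes $O(1)$ steps. The loop has $O(\log\log(1/y))$ rounds of nine evaluations, and $O(\log(1/y))$ Newton steps in all.

After the loop, $m=M(\zeta)$ with $|\zeta-z|=\delta y$ and $\delta\le\kappa$, because $\rho_\theta=y$. By Lemma~\ref{lem:newton}(i), each final step replaces $\delta$ by at most $33\delta^2$. Since $33\kappa<e^{-3}$, we end with $\delta\le y^3/33$. On $B_\theta$ we have $|M'|\le4/y^2$. So the error on $G(z)$ is at most $4\delta/(y|z|)\le y$.
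\end{proof}

As $L+2$ evaluations determine $P$, this completes the proof of Eq.~\eqref{eq:main}. If the widths and gains are available, then $a_0$ is known and each evaluation costs $O(L)$ operations. This gives the operation count stated in the introduction.

\section{Conclusion}
For the explicit master equation of i.i.d.\ networks, the $\log(1/y)$ steps of a Newton homotopy can be reduced to $\sqrt{\log(1/y)}$ evaluations at the worst point, and to $\log\log(1/y)$ at any fixed positive point. No black-box solver, randomized or not, does better uniformly in the depth.

These results are about exact arithmetic and infinite width. The widths of our hard networks differ by amounts exponentially small in the depth. Our constants are large, and we make no claim about running times in double precision. The upper bound uses the polynomial form of Eq.~\eqref{eq:master}, so it does not cover orthogonal weights or smooth activations. A natural next question is whether the descent keeps its rate under rounding errors, since $V$ is computed as a difference of close quantities.

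\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:reg}}\label{pf:reg}
Let $m=M(\zeta)\in\C_-$ and $\eta=|\Im m|$. Define angles in $(0,\pi)$ by
$$t=\arg\zeta,\qquad\alpha=-\arg m,\qquad\theta_\ell=-\arg(m+a_\ell).$$
The largest of the $\theta_\ell$ is $\theta_0$. By Eq.~\eqref{eq:master}, $\alpha-t-\sum_\ell\theta_\ell\in2\pi\mathbb Z$. This quantity is continuous on $\C_+$ and tends to $0$ as $\zeta\to i\infty$. Hence
$$\alpha=t+\theta_0+s,\qquad s:=\sum_{\ell\ge1}\theta_\ell .$$
With $g(v)=e^{iv}\sin v=(e^{2iv}-1)/(2i)$, we have
$$Z:=\eta\,\frac{f'(m)}{f(m)}=\sum_{\ell\ge0}g(\theta_\ell)-g(\alpha),\qquad b:=\eta\beta(m)=\sum_{\ell\ge1}\sin\theta_\ell\le s .$$
Put $B=b+\sin\theta_0$. We bound $|Z|$ from below in two ways.

First, let $\phi=(\alpha+\theta_0)/2$. Then
$$\Im\big(e^{i\phi}\overline Z\big)=\sum_{\ell\ge0}\sin\theta_\ell\,\sin(\phi-\theta_\ell)+\sin\alpha\,\sin(\alpha-\phi).$$
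Since $\alpha-\phi=\phi-\theta_0=(s+t)/2$, the last term is positive, and each $\phi-\theta_\ell$ lies in $[s/2,\pi-s/2]$. Thus $\sin(\phi-\theta_\ell)\ge\sin(s/2)\ge b/\pi$, and
\begin{equation}\label{eq:Z1}
bB\le\pi|Z|.
\end{equation}

Second, $|g(v)+g(w)-g(v+w)|=2|\sin v\sin w|$. Apply this with $v=\theta_0+\dots+\theta_{\ell-1}$ and $w=\theta_\ell$, note that $|\sin v|\le B$, and sum over $\ell\ge1$:
$$\Big|\sum_{\ell\ge0}g(\theta_\ell)-g(\alpha-t)\Big|\le2bB\le2\pi|Z|.$$
As $|g(\alpha)-g(\alpha-t)|=\sin t$, we get $\sin t\le(1+2\pi)|Z|$. Multiplying by Eq.~\eqref{eq:Z1} gives
$$b^2\sin t\le\pi(1+2\pi)|Z|^2\le25|Z|^2.$$
This is the claim, because $f'(m)/f(m)=1/(\zeta M'(\zeta))$.\qed

\subsection{Proof of Lemma~\ref{lem:hard}}\label{pf:hard}
Let $p(u)$ be the sum in Eq.~\eqref{eq:hard}, and $T_k=16^{-k^2}|u|^{K-k}$. On the circle $|u|=r_j$, with $0\le j\le K$, we have $T_k/T_j=16^{-(k-j)^2}$. So the term $j$ has modulus at least $T_j$, and the moduli of the other terms add up to at most $\frac6{15}T_j$.

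By Rouch\'e's theorem, $p$ has exactly one root in each annulus $r_j<|u|<r_{j-1}$, $1\le j\le K$. This root is real, by conjugation. Since $p(r_j)$ has the sign of $\xi_j$, the root is positive exactly when $\xi_{j-1}\xi_j<0$. The effective widths are $1$ and the numbers $1-u\in(0,2)$, where $u$ runs over the roots of $p$. So $P_\xi$ is a master polynomial, and $a_0$ is as stated. Also $P_\xi(1)\le2\gamma\cdot2^K(1+\frac3{15})\le1$.

For $r_{K+1}\le|u|\le r_K$, the term $K$ still dominates. Thus $|P_\xi|\ge\frac35\gamma r_{K+1}16^{-K^2}\ge2\Delta_K$, and $|f|\ge\Delta_K$ because $|m|\le2$. Consequently $\zeta G(\zeta)=1+M(\zeta)$ avoids this annulus when $\zeta$ ranges over the connected set $\{|\zeta|<\Delta_K\}\setminus[0,\infty)$. As $\zeta\uparrow0$ it tends to $1-a_0$. This limit is inside the inner circle for plain $\xi$, and outside the outer circle for flipped $\xi$.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{pf:linear}
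\textbf{Fibres.} We use a standard decomposition from information-based complexity \cite{Hei,KNU}. Fix the random seed, and extend the algorithm to all of $\R^K$ in any Borel way. The inputs which give the same answers as $\xi$ form an affine subspace, the \emph{fibre} of $\xi$. Its direction is $\ker\Pi$, where $\Pi=\Pi(\xi)$ is the orthogonal projection onto the span of the measurement vectors.

Each new measurement either leaves a fibre whole or cuts it into parallel hyperplanes. By Fubini's theorem and induction, Lebesgue measure on $\R^K$ is an integral of the Lebesgue measures of the fibres. In particular:
\begin{itemize}
\item[(F)] If $w(\xi)\in\ker\Pi(\xi)$ is a Borel function of the answers, then $\xi\mapsto\xi+w(\xi)$ is a bijection which preserves the answers and Lebesgue measure.
\end{itemize}

\textbf{The prior.} Suppose that there are at most $q\le K$ measurements. Let $p(\xi)=\prod_ke^{-V(\xi_k)}$ on $(1,3)^K$ and $p=0$ elsewhere, where $e^{-V(t)}$ is the probability density proportional to $(t-1)^4(3-t)^4$. Then $p$ is $C^2$ on $\R^K$, and
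$$V''(t)=\frac4{(t-1)^2}+\frac4{(3-t)^2}.$$
Write $\Prob,\E$ for the law $p$. Let $s=(V'(\xi_k))_k$ and $D=\operatorname{diag}(V''(\xi_k))$. Both $V'(\xi_k)$ and $V''(\xi_k)$ are square integrable.

For a vector $e$, we have $\partial_e^2p=\big((e\cdot s)^2-e^TDe\big)p$ in the cube. This function has integral zero over $\R^K$. It also has integral zero over any fibre to which $e$ is parallel. Summing over orthonormal bases gives
$$\E|s|^2=\E\tr D,\qquad\E|(I-\Pi)s|^2=\E\tr\big((I-\Pi)D\big).$$
We subtract and use $\|\Pi\|_F\le\sqrt q$:
\begin{equation}\label{eq:stein}
\E|\Pi s|^2=\E\tr(\Pi D)\le\sqrt q\,\E\|D\|_F\le C\sqrt{qK}.
\end{equation}

\textbf{The flip.} Let $\Prob_j$ have density $p(\xi+4e_j)$. It is carried by flipped vectors. Let $A$ be the set of inputs on which the algorithm answers ``plain''. Applying (F) with $w=-4(I-\Pi)e_j$, we get
$$\Prob_j(A)=\int_Ap(\xi+h_j)\,d\xi,\qquad h_j:=4\Pi(\xi)e_j .$$
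For $\xi$ in the open cube we claim that
\begin{equation}\label{eq:ratio}
p(\xi+h_j)\ge p(\xi)\big(1-|s\cdot h_j|-2h_j^TDh_j\big).
\end{equation}
This is clear if $h_j^TDh_j>1$. Otherwise, each coordinate moves by at most half of its distance to $\{1,3\}$. So $V''$ grows by at most a factor $4$ along the move. Taylor's formula and $e^{-a}\ge1-a$ then give Eq.~\eqref{eq:ratio}.

Finally, $\sum_j(s\cdot h_j)^2=16|\Pi s|^2$ and $\sum_jh_j^TDh_j=16\tr(\Pi D)$. By Eq.~\eqref{eq:stein} and the Cauchy-Schwarz inequality,
$$\Prob(A)-\frac1K\sum_{j=1}^K\Prob_j(A)\le C(q/K)^{1/4}.$$
For a successful algorithm, the average of the left side over the seed is at least $\frac13$. Hence $q\ge cK$.\qed

\subsection{Proof of Theorem~\ref{thm:loglog}}\label{pf:loglog}
We work in the variable $u=m+1$ and take $\xi$ uniform on $[1,3]^K$. Fix a seed for which the solver succeeds with probability at least $\frac23$. We may assume that it names points $u_1,\dots,u_q$ one at a time, and receives at each the lowest derivative not yet given there. Since $P_\xi$ is real, we may also assume $\Im u_j\le0$ for $j\le q$. Put $u_0=0$ and $u_{q+1}=z\widehat G$, where $\widehat G$ is the output.

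The number $u_*=zG(z)\in\C_-$ is a root of $F(u)=P_\xi(u-1)-z(u-1)$. On success, $|u_{q+1}-u_*|\le2y$. The leading coefficient of $F$ is $\gamma$, and the others have modulus at most $3$. Thus $|u_*|\le2^{K+4}$, and $|F'|\le e^{CK^2}$ within distance $1$ of $u_*$. Moreover $|P_\xi(u-1)|\le|u|$ for $|u|\le1$, which gives $|u_*|\ge|z|/4$.

\textbf{The next residual is not too small.} For $0\le i\le q$, let
$$W_i(u)=u\prod_{j=1}^i\frac{(u-u_j)(u-\overline{u_j})}{(1+|u_j|)^2}.$$
This real polynomial has degree at most $K$, no constant term, and coefficients bounded by $1$. Adding $tW_i$ to $P_\xi$, for real $t$, moves each coordinate of $\xi$ by at most $|t|\Gamma$, where $\Gamma=16^{K^2}/\gamma$. It preserves the first $i$ answers, and hence $u_1,\dots,u_{i+1}$. By (F), applied to these answers, it preserves Lebesgue measure.

Let $N=10(q+1)2^K$ and $\delta=1/(2N\Gamma)\ge e^{-CK^2}$. Define
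$$A_i=\big\{\xi\in[1,3]^K:\ |F(u_{i+1})|<\delta|W_i(u_{i+1})|\big\}.$$
Consider the images of $A_i$ for $t=0,2\delta,\dots,2(N-1)\delta$. They lie in $[0,4]^K$. They are pairwise disjoint, because $F(u_{i+1})/W_i(u_{i+1})$ takes values in disjoint discs on them. So $A_i$ has probability at most $2^K/N$. Therefore there is an input on which the solver succeeds and no $A_i$ occurs. Fix such an input.

\textbf{The recursion.} Let $\varepsilon_i=\min\{1,|u_0-u_*|,\dots,|u_i-u_*|\}$. We claim that
\begin{equation}\label{eq:rec}
\varepsilon_{i+1}\ge e^{-CK^2}\prod_{j=0}^i\varepsilon_j^2 .
\end{equation}
This is clear if $\varepsilon_{i+1}\ge\varepsilon_i/2$. Otherwise $|u_{i+1}-u_*|=\varepsilon_{i+1}$, so that $|F(u_{i+1})|\le e^{CK^2}\varepsilon_{i+1}$. For $j\le i$ we have $|u_*-\overline{u_j}|\ge|u_*-u_j|\ge\varepsilon_j$. So $u_{i+1}$ is at distance at least $\varepsilon_j/2$ from both $u_j$ and $\overline{u_j}$. The inequality
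$$\frac{|u-v|}{1+|v|}\ge\frac{\min\{1,|u-v|\}}{2+|u|}$$
then gives $|W_i(u_{i+1})|\ge e^{-CK^2}\prod_{j\le i}\varepsilon_j^2$. As $A_i$ does not occur, Eq.~\eqref{eq:rec} follows.

Let $E_i$ be minus the logarithm of the right side of Eq.~\eqref{eq:rec}. Then $\log(1/\varepsilon_{i+1})\le E_i$, so $E_{i+1}\le3E_i$. We conclude that
$$\log\frac1{2y}\le\log\frac1{\varepsilon_{q+1}}\le3^qE_0\le3^q\big(CK^2+2\log(4/|z|)\big).\qquad\qed$$

\subsection{Proof of Proposition~\ref{prop:lily}}\label{pf:lily}
Up to a constant factor, $\varphi_\zeta$ equals $g(m)=(1+m)^2-4\zeta m=(m-m_+)(m-m_-)$, where $m_+=M(\zeta)$. We have $|m_+|<1$, because $f$ maps the unit circle into $[0,1]$ and $M(\infty)=0$.

Let $\omega=(m-m_+)/(m-m_-)$. A Newton step $m\mapsto m'$ squares $\omega$, so $|\omega|<1$ along a valid chain. Kantorovich's criterion $|gg''|<\frac12|g'|^2$ reads $4|g|<|g'|^2$, or equivalently $4|\omega|<|1+\omega|^2$. It passes to the next iterate, since $|1+\omega^2|\ge|1+\omega|^2-2|\omega|>2|\omega|$. It also gives
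$$|m'-m_+|=\frac{|\omega|}{|1+\omega|}\,|m-m_+|\le\tfrac12|m-m_+|.$$
Each solve starts in $|m|\le2$. Hence all iterates satisfy $|m|\le\frac52$.

Now $m'g'(m)=mg'(m)-g(m)=m^2-1$. If $|m'-1|\le\frac1{10}$, this yields
$$|m'-m|<\frac{|g'(m)|}4=\frac{|m+1|}{4|m'|}\,|m-1|\le\frac{35}{36}|m-1|.$$
So one step divides $\min\{|m-1|,\frac1{10}\}$ by at most $36$. This quantity starts at $\frac1{10}$. It ends below $3\sqrt y$, because $|M(1+iy)-1|^2=4y|M(1+iy)|\le4y$.\qed

\subsection{Proof of Theorem~\ref{thm:descent}}\label{pf:descent}
\textbf{One step.} Let $w_\ell=1/(m-\lambda_\ell)$ and $w=1/(m-\lambda)=\max_\ell w_\ell$. Then $b\le w$, and
$$V=\sum_\ell w_\ell^2(w_\ell-b)^2=\min_{a\in\R}\sum_\ell w_\ell^2(w_\ell-a)^2 .$$
The step has length $1/W$, where $W\ge b$ solves $W(W-b)=\sqrt V$. Since $w(w-b)\le\sqrt V$, we have $w\le W$. So no iterate passes $\lambda$. Taking $a=w$, we also get
\begin{equation}\label{eq:W}
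W(W-w)\le\sqrt V\le\Big(\sum_\ell w_\ell^2(w-w_\ell)^2\Big)^{1/2}.
\end{equation}
We may assume $q\ge1$ and $m_q>\lambda$.

\textbf{Logarithmic time.} Put $t=-\log(m-\lambda)$ and $s_\ell=\lambda-\lambda_\ell\ge0$. Define
$$v_\ell(t)=\frac{w_\ell}{w}=\frac1{1+s_\ell e^t},\qquad N(t)=\sum_\ell v_\ell,\qquad n(t)=\sum_\ell v_\ell(1-v_\ell).$$
Thus $N$ is a smoothed count of the roots within distance $e^{-t}$ of $\lambda$. We have
$$\frac{d}{dt}\log P=-N,\qquad N\ge1,\qquad N'=-n\ge-N,\qquad|n'|\le n .$$
The step $k$ goes from $t_k$ to $t_{k+1}=t_k+\tau_k$. Define its \emph{gain} $g_k$ and its \emph{drop} $d_k$ by
$$g_k=\int_{t_k}^{t_{k+1}}N\,dt,\qquad d_k=N(t_k)-N(t_{k+1})=\int_{t_k}^{t_{k+1}}n\,dt.$$
We must show that $U:=\sum_{k<q}g_k\ge q^2/1000$.

Let $h_k=\min\{\tau_k,1\}$. The differential inequalities above, with $1-e^{-\tau_k}\ge h_k/2$, give
\begin{equation}\label{eq:gd}
g_k\ge\tfrac12h_kN(t_k),\qquad d_k\ge\tfrac12h_k\,n(t)\quad\text{for all }t\in[t_k,t_{k+1}].
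\end{equation}
Since $e^{-\tau_k}=1-w/W$, dividing Eq.~\eqref{eq:W} by $w^2$ gives
\begin{equation}\label{eq:tau}
\frac{e^{-\tau_k}}{(1-e^{-\tau_k})^2}\le\Big(\sum_\ell v_\ell^2(1-v_\ell)^2\Big)^{1/2}\le\min\big\{n(t_k),\sqrt{n(t_k)}\big\}.
\end{equation}
If $\tau_k\le1$, it follows that $n(t_k)\ge e^{-2}\tau_k^{-4}$, and so $d_k\ge\tau_k^{-3}/15$.

Call a step \emph{heavy} if $d_k\ge\frac1{50}$, and \emph{light} otherwise. By the last remark, heavy steps satisfy $d_k\ge h_k^{-3}/50$, and light steps satisfy $\tau_k>1$. Fix $T>0$. We count the steps of gain at most $T$.

\textbf{Heavy steps.} Let $\Phi(X)=\int_0^X\min\{1,(2T/v)^3\}\,dv\le3T$. If $g_k\le T$, then $N(t_k)\le2T/h_k$ by Eq.~\eqref{eq:gd}. So the integrand is at least $h_k^3$ on $[0,N(t_k)]$. If the step is also heavy, it lowers $\Phi(N)$ by at least $h_k^3d_k\ge\frac1{50}$. As $N$ never increases, at most $150T$ heavy steps have gain at most $T$.

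\textbf{Light steps.} Consider a maximal run of consecutive light steps. By Eq.~\eqref{eq:gd}, $n<\frac1{25}$ on the whole closed time interval of the run. So no $v_\ell$ takes the value $\frac12$ there. Put
$$A(t)=\sum_{v_\ell<1/2}\frac{e^{-t}}{s_\ell},\qquad B(t)=\sum_{v_\ell>1/2}s_\ell e^t .$$
Each summand $X$ lies in $[0,1]$, and the corresponding term of $n$ is $X/(1+X)^2$. Hence
$$n\le A+B\le4n<\tfrac4{25}.$$
Write $A_k,B_k$ for the values at $t_k$. For a step $k$ of the run, Eq.~\eqref{eq:tau} gives $e^{-\tau_k}\le A_k+B_k$. Therefore
$$\frac{B_k}{A_k+B_k}\le B_ke^{\tau_k}=B_{k+1}<\frac4{25},$$
which forces $B_k\le A_k$. Thus $e^{-\tau_k}\le2A_k$, and $2A_{k+1}=2A_ke^{-\tau_k}\le(2A_k)^2$. At the start of the run, $2A<\frac8{25}<e^{-1}$. So the step in position $j=0,1,\dots$ of the run has length at least $2^j$.

Now number the runs $i=1,2,\dots$ from the last to the first. Two runs are separated by a heavy step, so $N\ge1+(i-1)/50\ge i/50$ during run $i$. The step in position $j$ of run $i$ therefore gains at least $i2^j/50$. Hence at most $\sum_{j\ge0}50T2^{-j}=100T$ light steps have gain at most $T$.

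\textbf{The total.} At most $U/T$ steps have gain larger than $T$. So $q\le250T+U/T$. Taking $T=\sqrt{U/250}$ gives $q^2\le1000U$.\qed

\subsection{Proof of Lemma~\ref{lem:landing}}\label{pf:landing}
Let $\psi(m)=\log(r/|f(m)|)$. It decreases on $[-a_0,0)$, with $\psi(-a_0)=+\infty$. It suffices to find $m$ with $|\psi(m)|\le\kappa/2$. Write $S_1=P'/P$, which is decreasing on $(-a_0,0]$.

\textbf{Starting point.} Let $m_0=-P(0)/R$. Then $|m_0|\sum_\ell a_\ell^{-1}=|m_0|S_1(0)\le\kappa/4$. So $m_0\in(-a_0,0)$ and $1-\kappa/4\le P(m_0)/P(0)\le1$. It follows that
$$-H\le\log(r/R)\le\psi(m_0)\le\kappa/2.$$
If $\psi(m_0)\ge-\kappa/2$, we stop. Otherwise $R>r$, and so $|m_0|S_1(0)=\kappa/4$.

\textbf{Bracketing.} We seek $-a_0\le m^-<m^+\le m_0$ with $-H\le\psi(m^+)<0\le\psi(m^-)$. If $a_0$ is given, take $m^-=-a_0$ and $m^+=m_0$. Otherwise, run the descent from $m_0$ until $\psi\ge0$, and take the last two iterates. Since $|m_k|$ increases, Theorem~\ref{thm:descent} gives $\psi(m_k)\ge-H+k^2/1000$. So this takes $O(\sqrt H)$ steps.

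\textbf{Bisection.} Let $d=\min\{m^+-m^-,\,H/S_1(m^+)\}$ and $p=m^+-d$. Then $\psi(p)\ge0$: either $p=m^-$, or $P(p)\le e^{-H}P(m^+)$ by concavity of $\log P$. For $t\ge0$, put $\delta=de^{-t}$ and $\Psi(t)=\psi(p+\delta)$. We have $-H\le\Psi(0)<0$ and
$$\Psi'(t)=\sum_\ell\frac{\delta}{p+a_\ell+\delta}+\frac{\delta}{|p+\delta|}.$$
The sum is at most $dS_1(m^+)\le H$. The last term is at most $d/|m_0|=4dS_1(0)/\kappa\le4H/\kappa$. Thus $0<\Psi'\le CH$.

For a lower bound, write $\psi(p)-\Psi(t)=\sum_\ell X_\ell+X$, where
$$X_\ell=\log\frac{p+a_\ell+\delta}{p+a_\ell}\in(0,\infty],\qquad X=\log\frac{|p|}{|p+\delta|}>0.$$
The terms of $\Psi'$ are $1-e^{-X_\ell}$ and $e^X-1\ge1-e^{-X}$. The function $v\mapsto1-e^{-v}$ is subadditive on $[0,\infty]$, so
$$\Psi'\ge1-e^{\Psi-\psi(p)}\ge1-e^{\Psi}.$$
In particular, $\Psi'\ge\kappa/4$ as long as $\Psi\le-\kappa/2$. Hence $\Psi(4H/\kappa)\ge-\kappa/2$. If this value is at most $0$, we stop. Otherwise $\Psi$ changes sign on $[0,4H/\kappa]$, and $O(\log H)$ bisections find $t$ with $|\Psi(t)|\le\kappa/2$.\qed

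\subsection{Proof of Lemma~\ref{lem:newton}}\label{pf:newton}
(i) The function $g(v)=(M(\zeta+\rho v)-M(\zeta))/(\rho M'(\zeta))$ is univalent on the unit disc, with $g(0)=0$ and $g'(0)=1$. By Koebe's one-quarter theorem, its image contains the disc $|w|<\frac14$. On this disc $|g^{-1}|<1$. Cauchy's estimates give
$$|g^{-1}(w)-w|\le\sum_{k\ge2}(4|w|)^k\le32|w|^2\qquad\text{for }|w|\le\tfrac18.$$
Take $\zeta'=\zeta+\rho\,g^{-1}(h/\rho)$.

(ii) Write $m=M(\zeta)$ with $|\zeta-\zeta_t|\le\kappa\rho_t$, and let $E=\tilde f\circ M-\mathrm{id}$. Then $|E(\zeta)|\le\kappa^2\rho_t$, and $|E'(\zeta)|\le3\kappa^2$ by Cauchy's estimate. The new point is
$$M(\zeta)+hM'(\zeta),\qquad h=\frac{\zeta_{t'}-\zeta-E(\zeta)}{1+E'(\zeta)}.$$
We have $|\zeta_{t'}-\zeta_t|\le r\kappa t/4\le\kappa\rho_t$. Hence $\rho_{t'}\ge(1-\kappa)\rho_t$, $|\zeta+h-\zeta_{t'}|\le2\kappa^2\rho_t$ and $|h|\le3\kappa\rho_t$. By (i) with $\rho=(1-\kappa)\rho_t$, the new point is $M(\zeta')$ with $|\zeta'-\zeta_{t'}|\le300\kappa^2\rho_t\le\kappa\rho_{t'}$.\qed

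\subsection{Proof of Lemma~\ref{lem:taylor}}\label{pf:taylor}
Let $m$ be the proxy, let $\zeta\in B_s$, and write $M(\zeta)=m+h$. Join $f(m)$ to $\zeta$ by the path $\Gamma\subset\C_+$ made of the segment to $\zeta_t$, the arc to $\zeta_s$, and the segment to $\zeta$. For $v\in\{s,t\}$, the points $\omega\in B_v$ satisfy $|\omega|\ge r/2$ and $\Im\omega\ge\rho_v/2$, where $\rho_v=r\sin v$. Therefore
$$\int_\Gamma\frac{|d\omega|}{\sqrt{|\omega|\Im\omega}}\le2\sqrt t+\int_0^t\frac{dv}{\sqrt{\sin v}}\le5\sqrt t,\qquad
\int_\Gamma\frac{|d\omega|}{\Im\omega}\le2+\int_{t^2}^t\frac{dv}{\sin v}\le2+\log\frac2t.$$

By the first bound and Theorem~\ref{thm:reg}, the integral of $\beta$ along the curve $M(\Gamma)$ is at most $25\sqrt t$. The function $1/\beta$ is $1$-Lipschitz on $\C_-$, since $|\nabla\beta|\le\beta^2$. So the same integral is at least $\log(1+\beta(m)|h|)$. For $t_0$ small enough, we obtain
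$$X:=\beta(m)|h|\le50\sqrt t\le\tfrac14.$$
Next, Lemma~\ref{lem:basic}(i) gives $|M'(\omega)|/|M(\omega)+a_0|\le1/\Im\omega$. By the second bound, $|m+a_0|\le(2e^2/t)|m+h+a_0|$. Hence $|h|\le(C/t)|m+h+a_0|$.

Write $P(v)=(v+a_0)P_1(v)$. Then
$$\frac{P_1(m+h)}{P_1(m)}=\prod_{\ell\ge1}\Big(1+\frac h{m+a_\ell}\Big)=\sum_{k\ge0}e_kh^k,\qquad|e_k|\le\frac{\beta(m)^k}{k!},$$
and the product has modulus at least $1-X$. The Taylor remainder is
$$(P-T)(m+h)=P_1(m)\Big[(m+h+a_0)\sum_{k>8}e_kh^k+e_8h^9\Big].$$
It follows that
$$\Big|1-\frac{T(m+h)}{P(m+h)}\Big|\le2X^8\Big(1+\frac{|h|}{|m+h+a_0|}\Big)\le Ct^3 .$$
As $f(m+h)=\zeta$ and $|\zeta|\le2r$, we get $|\tilde f(M(\zeta))-\zeta|\le Crt^3$. Since $\rho_s\ge rt^2/\pi$, this is at most $\kappa^2\rho_s$ when $t_0$ is a small enough absolute constant.\qed

\end{document}
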